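# Pointwise density estimation beyond the flat-top rate, outside sets of Hausdorff measure zero

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a density on $R^d$ whose characteristic function satisfies $\int |s|^r|\phi(s)|ds<\infty$. For $d=1$, the infinite order kernels of Politis and Romano have bias $o(M^{-r})$, which leads to mean squared error $o(N^{-2r/(2r+1)})$. We construct a nonlinear estimator, not depending on $r$, that is polynomially more accurate under the same assumption, except on thin sets of points. If $d=1$, $r>1/2$ and $0\le\alpha\le 1$, its mean squared error is $o\big((\log N/N)^{(2r+\alpha)/(2r+\alpha+1)}\big)$ outside a set of $\alpha$-dimensional Hausdorff measure zero, and the logarithm is absent when $\alpha=1$. Thus $\alpha/2$ derivatives are gained. The corresponding exponent is found for all $d$, all $r>0$ and all $\alpha\in[0,d]$, and no estimator that is continuous in $x$ has a larger one. The estimator is not computationally practical.

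**Keywords.** Bias reduction, characteristic function, flat-top kernel, Hausdorff measure, pointwise rate of convergence.

## 1. Introduction.

Let $X_1,\ldots,X_N$ be a random sample from a density $f$ on $R^d$, with characteristic function $\phi(s)=\int e^{2\pi i s\cdot x}f(x)dx$. All that is assumed is that $f$ belongs to the class $\mathcal W_r$ of densities satisfying

$$\int |s|^r|\phi(s)|\,ds<\infty \tag{1}$$

for some real $r>0$, which need not be known. We always use the continuous version of $f$.

For $d=1$ and $h>0$, Politis and Romano (1992) studied the kernel estimator $\hat f_h$ whose kernel has a trapezoidal Fourier transform. This transform equals 1 for $|s|\le m=Mh/(h+1)$, vanishes for $|s|\ge M$, and is linear in between. Their main theorem and variance formula state that, for integer $r$, as $M\to\infty$ and $M/N\to0$,

$$Bias(\hat f_h(x))=o(M^{-r}),\qquad Var(\hat f_h(x))=(c_hf(x)+o(1))M/N, \tag{2}$$

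where $c_h>0$. The best choice of $M$ then gives mean squared error (MSE) of order $o(N^{-2r/(2r+1)})$. Related kernels were studied by Davis (1975) and Devroye (1992). Politis and Romano (1999) treated $d>1$, and Politis (2003) treated the choice of $M$ from the data.

Two further lines of work bear on (2). At a prescribed point, ignorance of the smoothness typically costs a logarithmic factor (Lepskii (1990), Brown and Low (1996)). For integrated error, nonlinear methods can exploit the shape of $\phi$; see the thresholding estimator of Ammous, Dedecker and Duval (2023). The closest result known to us is that of Ma and Yang (2026). For regression functions satisfying the analogue of (1), they show that the minimax integrated squared error is $N^{-(2r+d)/(2r+2d)}$, up to logarithms.

We ask how many points $x$ really require the slow rate that follows from (2). Let $\mathcal H^\alpha$ denote Hausdorff measure, so that $\mathcal H^0$ is counting measure and $\mathcal H^d$ is a multiple of Lebesgue measure. For $0\le\alpha\le d$ put

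$$\gamma(\alpha)=\begin{cases}\dfrac{2r+\alpha}{2r+\alpha+d}&\text{if }\alpha\ge d-2r,\\[3mm] \dfrac{2r}{2r+d-\alpha}&\text{if }\alpha\le d-2r,\end{cases} \tag{3}$$

and

$$R_N(\alpha)=\begin{cases}N^{-\gamma(\alpha)}&\text{if }\alpha=d,\\ (\log N/N)^{\gamma(\alpha)}&\text{if }\alpha=0\text{ or }d-2r<\alpha<d,\\ N^{-\gamma(\alpha)}\log^5N&\text{if }0<\alpha\le d-2r.\end{cases} \tag{4}$$

The exponent $\gamma$ increases strictly from $2r/(2r+d)$ to $(2r+d)/(2r+2d)$. The last case of (4) is empty when $r\geq d/2$, and in particular in the setting of (2).

Theorem 1 shows that a single estimator has squared error $o(R_N(\alpha))$ at $\mathcal H^\alpha$-almost every point, both in mean and almost surely. Theorem 2 shows that $\hat f_h$ has no such gain for any deterministic bandwidth. Theorem 3 shows that no estimator continuous in $x$ improves the exponent $\gamma(\alpha)$. For $\alpha<d$, it also shows that the factor $(\log N)^{\gamma(\alpha)}$ is necessary for almost sure convergence. The same factor is necessary for the MSE of any such estimator that, like ours, is polynomially faster Lebesgue almost everywhere.

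The two endpoint exponents are those of the work cited above. We know of no earlier determination of the rates for $0<\alpha<d$, or of the logarithm-free pointwise rate for $\alpha=d$. Exceptional sets have been measured in a similar way for empirical increments by Deheuvels and Mason (1995), and for Fourier partial sums by Bayart and Heurteaux (2011).

## 2. Construction of the estimator from trapezoidal kernels.

Below, $C$ and $c$ are positive constants. They may depend on $f,d,r,\alpha$, and on fixed measures and exponents, but not on $N$ or on running indices. The estimator uses only the first $2^{\lfloor\log_2N\rfloor}$ observations. In Sections 2 and 3 we therefore take $N$ to be a large power of two.

Fix $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\chi\le1$ and $\sum_\nu\chi^2(x-\nu)=1$, the sum being over $\nu\in\frac12Z^d$. Let $g^\nu$ be the periodic extension of $\chi(\cdot)f(\cdot+\nu)$ to the torus $T^d=R^d/Z^d$. Then $f(x)=\sum_\nu\chi(x-\nu)g^\nu(x-\nu)$. We shall construct an estimator $\tilde g$ of $g=g^0$. Applying it to the data $X_i-\nu$ gives $\tilde g^\nu$, and we set

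$$\tilde f_N(x)=\sum_\nu\chi(x-\nu)\tilde g^\nu(x-\nu).$$

The sum is locally finite, so it is enough to analyze $\tilde g$.

For a periodic function $u$, let $\|u\|_W$ be the sum of the absolute values of its Fourier coefficients. The coefficients $c_s$ of $g$ are values of the convolution of $\phi$ with a Schwartz function. Hence (1) and the inequality $1+|s|\le(1+|s-t|)(1+|t|)$ give $\sum_s(1+|s|)^r|c_s|<\infty$.

Let $\lambda(t)=\min\{1,(2-|t|)_+\}$ be the trapezoid with $h=1$. For $\ell\ge0$, let $V_\ell$ be the periodic kernel with Fourier coefficients $\prod_i\lambda(2^{-\ell}s_i)$, and let $V_{-1}=0$. Put

$$\Delta_\ell=V_\ell-V_{\ell-1},\qquad g_\ell=\Delta_\ell*g,\qquad A_\ell=\|g_\ell\|_W,\qquad a_\ell=2^{\ell r}A_\ell .$$

The coefficients of $\Delta_\ell$ lie in $[0,1]$. For $\ell\geq1$ they vanish unless $2^{\ell-1}<|s|_\infty<2^{\ell+1}$. Therefore

$$g=\sum_\ell g_\ell,\qquad \sum_\ell a_\ell<\infty. \tag{5}$$

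Each block $g_\ell$ lies in the space $\mathcal T_\ell$ of real trigonometric polynomials with frequencies $|s|_\infty<2^{\ell+1}$, and will be estimated separately.

Fix $\ell$. Let $G\subset T^d$ be the grid of mesh $2^{-\ell-3}$, let $n=2^{(\ell+3)d}$ be its size, and put $\sigma=\sqrt{n/N}$. For $w\in R^G$ write

$$\langle w,u\rangle=\sum_{x\in G}w(x)u(x),\qquad \mathcal Fw(s)=\sum_{x\in G}w(x)e^{2\pi is\cdot x},\qquad \|w\|_*=\max_s|\mathcal Fw(s)|.$$

Then $|\langle w,u\rangle|\le\|w\|_*\|u\|_W$. Let $S_j$ be the set of $w$ with exactly $j$ nonzero entries, each equal to $\pm1$. It has at most $(2en/j)^j$ elements.

The first lemma uses Maurey's sampling argument (Pisier (1981)), which was applied to the norm $\|\cdot\|_*$ by Rudelson and Vershynin (2008). The extra term $w^1$ lets us replace $\log n$ by $\log(ej/k)$, and this is what gives the exact logarithms.

**Lemma 1** *Let $1\le k\le j\le n$. Every $w\in S_j$ can be written as $w=w^0+w^1+w^2$, where $w^0$ belongs to a fixed subset of $S_j$ with at most $(3en/k)^k$ elements, and*

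$$\|w^1\|_2\le4\sqrt k,\qquad \|w^2\|_*\le6j\sqrt{\log(ej/k)/k}.$$

*If $k=j$, one may take $w^1=w^2=0$.*

**Proof.** The last assertion is clear. In general, draw $x_1,\ldots,x_k$ independently and uniformly from the support of $w$, and let $Z=(j/k)\sum_iw(x_i)1_{\{x_i\}}$. Put $D(s)=\mathcal F(w-Z)(s)$. Hoeffding's inequality, applied to the real and imaginary parts, gives $P(|D(s)|>t)\le4e^{-kt^2/(4j^2)}$. With $\tau^2=8j^2\log(ej/k)/k$ it follows that

$$E(|D(s)|-\tau)_+^2\le16(j^2/k)e^{-k\tau^2/(4j^2)}\le4k.$$

Choose a realization $Z(w)$ for which the average of $(|D(s)|-\tau)_+^2$ over the $n$ distinct frequencies is at most $4k$. Split $D$ into its radial truncation at modulus $\tau$ and the remainder. By Parseval's identity, $w-Z(w)=v^1+v^2$, with real vectors satisfying $\|v^1\|_2\le2\sqrt k$ and $\|v^2\|_*\le\tau$.

There are at most $\binom{2n+k-1}{k}\le(3en/k)^k$ possible values of $Z(w)$. For each value that occurs, select one $w^0\in S_j$ that produces it. If $Z(w^0)=Z(w)$, then $w-w^0=(w-Z(w))-(w^0-Z(w^0))$, and the bounds follow. **QED.**

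Fix these decompositions once and for all, using the trivial one when $k=j$. For $w\in R^G$, let $T_w(y)=\sum_xw(x)\Delta_\ell(x-y)$. The average of $\chi(X_i)T_w(X_i)$ is a contrast of two trapezoidal kernel estimates, and is unbiased for $\langle w,g_\ell\rangle$. For $t>0$, let $Y(w,t)$ be the same average after each term has been truncated to $[-b,b]$, where $b=\|w\|_2\sqrt{nN/t}$. Put

$$t_k=k\log(3en/k)+3\log n+4\log N,\qquad \tilde B=2+\sum_{|s|_\infty\le\log N}\Big|\frac1N\sum_i\chi(X_i)e^{2\pi is\cdot X_i}\Big|.$$

Define $\tilde g_\ell$ to minimize $\|u\|_W$ among the $u\in\mathcal T_\ell$ that satisfy

$$|\langle w^0+w^1,u\rangle-Y(w^0,t_k)-Y(w^1,t_j)|\le15\tilde B\sigma\sqrt{jt_k} \tag{6}$$

for all $1\le k\le j\le n$ and all $w\in S_j$. Ties are broken by least $L_2$ norm. Set $\tilde g_\ell=0$ if (6) has no solution, and also if $\ell>\log^2N$. Finally, $\tilde g$ is $\sum_\ell\tilde g_\ell$ truncated to $[0,N]$. The resulting $\tilde f_N$ is nonnegative and continuous, and involves neither $r$ nor $\alpha$.

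Fitting a family of linear contrasts in this way is the idea of the polyhedral estimates of Juditsky and Nemirovski (2020) and of the Dantzig selector of Candès and Tao (2007). What is particular to the present problem is the family of contrasts.

Write $u_\ell=\tilde g_\ell-g_\ell$, and let $u_\ell^*(j)$ be the $j$th largest value of $|u_\ell|$ on $G$.

**Lemma 2** *For large $N$ there is an event $\Omega_N$, of probability at least $1-2N^{-4}$, on which $\|u_\ell\|_\infty\le2A_\ell$ for all $\ell$, and*

$$u_\ell^*(j)\le C\sigma\sqrt{t_j/j}, \tag{7}$$

$$u_\ell^*(j)\le C\sigma\sqrt{t_k/j}+CA_\ell\sqrt{\log(ej/k)/k} \tag{8}$$

*for all $\ell\le\log^2N$ and $1\le k\le j\le n$.*

**Proof.** Let $B=1+\|g\|_W$. By Hoeffding's inequality, for large $N$ we have $B\le\tilde B\le B+2$ with probability at least $1-N^{-4}$.

The frequencies of $\Delta_\ell$ are distinct modulo $2^{\ell+3}$, so $\int_{T^d}T_w^2\le n\|w\|_2^2$. Hence $Z=\chi(X_1)T_w(X_1)$ satisfies $EZ^2\le Bn\|w\|_2^2$. For $w\neq0$, truncation changes the mean by at most $EZ^2/(4b)$. By Bernstein's inequality, the average of the truncated terms is within $\sqrt{2tEZ^2/N}+2bt/(3N)$ of its mean, with probability at least $1-2e^{-t}$. With that probability, therefore,

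$$|Y(w,t)-\langle w,g_\ell\rangle|\le3B\sigma\|w\|_2\sqrt t. \tag{9}$$

Apply (9) to every pair $(w^0,t_k)$ and $(w^1,t_j)$ occurring in (6). For given $\ell,j,k$, the probability of some failure is at most $4n^{-3}N^{-4}$. The sum of these probabilities over $j,k,\ell$ is at most $N^{-4}$. Let $\Omega_N$ be the event that no failure occurs and $B\le\tilde B\le B+2$.

Since $t_k/k$ decreases in $k$, we have $kt_j\le jt_k$. So on $\Omega_N$ the true block $g_\ell$ satisfies (6). Consequently $\|\tilde g_\ell\|_W\le A_\ell$ and $\|u_\ell\|_\infty\le\|u_\ell\|_W\le2A_\ell$.

Let $w\in S_j$ carry the signs of $u_\ell$ at the $j$ grid points where $|u_\ell|$ is largest. Then

$$ju_\ell^*(j)\le\langle w,u_\ell\rangle\le30\tilde B\sigma\sqrt{jt_k}+2A_\ell\|w^2\|_*.$$

Lemma 1 now gives (8), and its case $k=j$ gives (7). **QED.**

## 3. Rates of convergence outside a null set.

Call a probability measure $\mu$ on $T^d$ an *$\alpha$-measure* if every cube of side $t$ has mass at most $Ct^\alpha$. We use Frostman's lemma: for $\alpha>0$, every Borel set of positive $\mathcal H^\alpha$ measure carries an $\alpha$-measure (Mattila (1995), Theorem 8.8).

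**Lemma 3** *Let $u\in\mathcal T_\ell$, let $p\ge1$, let $\mu$ be an $\alpha$-measure, and put $J=\lceil2^{\ell\alpha}\rceil$. Then $\|u\|_\infty\le Cu^*(1)$, and*

$$\int|u|^pd\mu\le\frac CJ\sum_{j\le J}u^*(j)^p.$$

**Proof.** Averaging over $G$ integrates all frequencies $|s|_\infty<2^{\ell+3}$ exactly. Hence

$$u(y)=n^{-1}\sum_{x\in G}u(x)V_{\ell+1}(y-x).$$

Each univariate factor of $V_{\ell+1}$ is a combination of two Fejér kernels. Thus $|V_{\ell+1}(y)|\le Cn\prod_i(1+2^\ell|y_i|)^{-2}$ on $[-\frac12,\frac12]^d$, and $n^{-1}\sum_x|V_{\ell+1}(y-x)|\le C$. This proves the first claim.

By Hölder's inequality, $\int|u|^pd\mu\le C\sum_x\pi_x|u(x)|^p$, where $\pi_x=n^{-1}\int|V_{\ell+1}(y-x)|d\mu(y)$. We have $\sum_x\pi_x\le C$. Summing the kernel bound over the grid cubes, each of mass at most $C/J$, also gives $\pi_x\le C/J$. Use the latter bound at the $J$ points where $|u|$ is largest. The remaining points contribute at most $Cu^*(J)^p$. **QED.**

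**Theorem 1** *Let $r>0$, $f\in\mathcal W_r$ and $0\le\alpha\le d$. Then:*

*(i) $MSE(\tilde f_N(x))=o(R_N(\alpha))$ for $\mathcal H^\alpha$-almost every $x$;*

*(ii) with probability one, $|\tilde f_N(x)-f(x)|^2=o(R_N(\alpha))$ for $\mathcal H^\alpha$-almost every $x$.*

**Proof.** It suffices to prove both assertions for $\tilde g-g$, with $N$ running through the powers of two. Write $R_N=R_N(\alpha)$. For large $N$, $|\tilde g-g|\le\sum_\ell|u_\ell|$. In Steps 1 to 4 we work on $\Omega_N$.

*Step 1: the extreme levels.* Fix $c_1>0$ with $1-c_1d>\gamma(d)$. By (7) and Lemma 3, the levels with $2^\ell<N^{c_1}$ contribute at most $C(N^{c_1d-1}\log N)^{1/2}$, uniformly in $x$. By (5) and Lemma 2, those with $2^\ell>N^{1/r}$ contribute at most $C/N$. Both amounts are $O(N^{-c}R_N^{1/2})$.

There remain $O(\log N)$ *middle* levels. For these, $\ell\le\log^2N$ and $\log n\asymp\log N$, so that

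$$t_k\le Ck\log(en/k)\le Ck\log N.$$

*Step 2: $\alpha=0$.* Put $M=(N/\log N)^{1/(2r+d)}$ and $z=2^\ell/M$. On the middle levels,

$$\|u_\ell\|_\infty\le C\min\{\sigma\sqrt{\log N},A_\ell\}\le CR_N^{1/2}\min\{z^{d/2},a_\ell z^{-r}\}.$$

For any $\epsilon>0$, the sum of the last minimum over $\ell$ is at most $C\epsilon^{d/2}+\epsilon^{-r}\sum_{2^\ell\ge\epsilon M}a_\ell$. By (5), $\|\tilde g-g\|_\infty$ is therefore bounded on $\Omega_N$ by a deterministic sequence that is $o(R_N^{1/2})$.

For $\alpha>0$ we prove the following in Steps 3 and 4. There is $p\ge2$ such that, for every $\alpha$-measure $\mu$, there are constants $e_N$ with

$$\int|\tilde g-g|^pd\mu\le e_NR_N^{p/2}\ \text{ on }\Omega_N,\qquad \sum_{N=2^i}e_N<\infty. \tag{10}$$

By Step 1, only the middle levels need be considered.

*Step 3: $\alpha>0$ and $\alpha>d-2r$.* Let $L=\log N$ if $\alpha<d$, and $L=1$ if $\alpha=d$. Put $\rho=\sigma\sqrt L$. In both cases $t_k\le CLk\log(eJ/k)$ for $k\le J$; when $\alpha=d$ this is because $n=8^dJ$. So for $k\le j\le J$, inequalities (7) and (8) yield

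$$u_\ell^*(j)\le C\rho\sqrt{\log(eJ/j)},\qquad u_\ell^*(j)\le C\sqrt{\log(eJ/k)}\,\Big(\rho\sqrt{k/j}+A_\ell/\sqrt k\Big). \tag{11}$$

Put $q=A_\ell^2/(\rho^2J)$. We claim that, for $p\ge4$ and $0<\theta<1/p$,

$$\|u_\ell\|_{L_p(\mu)}\le C\rho q^\theta. \tag{12}$$

If $q=0$, then $u_\ell=0$. If $q\ge1$, the claim follows from Lemma 3 and the first bound in (11).

Suppose $0<q<1$. For $qJ\le j\le J$ take $k=\lfloor\sqrt{qJj}\rfloor\le j$. If $k\ge1$, then $k\ge\frac12\sqrt{qJj}\ge qJ/2$, and the second bound in (11) gives

$$u_\ell^*(j)\le C\rho\,(qJ/j)^{1/4}\sqrt{\log(e/q)}.$$

If $k=0$, then $qJj<1$, and the same inequality follows from $u_\ell^*(j)\le2A_\ell=2\rho\sqrt{qJ}$. For $j<qJ$ use the first bound in (11). Since $(qJ/j)^{p/4}\le qJ/j$ for $j\ge qJ$, Lemma 3 gives

$$\begin{aligned}\int|u_\ell|^pd\mu&\le C\rho^p\Big\{\int_0^q\log^{p/2}(e/y)\,dy+q\log^{p/2}(e/q)\sum_{qJ\le j\le J}\frac1j\Big\}\\&\le C\rho^pq\log^{1+p/2}(e/q).\end{aligned}$$

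This proves (12).

Now put $\kappa=2r+\alpha+d$, $M=(N/L)^{1/\kappa}$ and $z=2^\ell/M$. Then $R_N=M^dL/N$, $\rho\le CR_N^{1/2}z^{d/2}$ and $q\le a_\ell^2z^{-\kappa}$. Because $\kappa>2d$, we can choose $p$ with $\max\{4,\kappa/d\}<p<2\kappa/d$. For this $p$,

$$\frac1{2p}<\frac d{2\kappa}<\frac1p.$$

Use (12) with $\theta=1/(2p)$ when $z<1$, and with a fixed $\theta\in(d/(2\kappa),1/p)$ when $z\ge1$. As the $a_\ell$ are bounded, we obtain

$$\|u_\ell\|_{L_p(\mu)}\le CR_N^{1/2}a_\ell^{1/p}\,\omega_{\ell,N},\qquad \omega_{\ell,N}=\min\{z,1/z\}^c.$$

The sum of $\omega_{\ell,N}$ over $\ell$ is bounded uniformly in $N$. Its sum over $N=2^i$ is bounded uniformly in $\ell$, because $M$ grows geometrically in $i$. By the inequalities of Minkowski and Hölder, the middle levels contribute at most $C\sum_\ell a_\ell\omega_{\ell,N}$ to $e_N$. This is summable over $N$ by (5), which proves (10).

*Step 4: $0<\alpha\le d-2r$.* We first note that

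$$u_\ell^*(j)^2\le C(\log N)A_\ell\sigma/\sqrt j.$$

Indeed, put $k=\lfloor A_\ell\sqrt j/\sigma\rfloor$. Use (8) if $1\le k\le j$, use (7) if $k>j$, and use $u_\ell^*(j)\le2A_\ell$ if $k=0$. Lemmas 2 and 3 then give

$$\int u_\ell^2\,d\mu\le C(\log N)\min\{2^{-2\ell r},\,N^{-1/2}2^{\ell(d-\alpha-2r)/2}\}.$$

The first entry of the minimum decreases in $\ell$, and the second does not. Both equal $N^{-\gamma(\alpha)}$ when $2^\ell=N^{1/(2r+d-\alpha)}$. The sum of the middle levels thus has squared $L_2(\mu)$ norm at most $CN^{-\gamma(\alpha)}\log^3N$. Hence (10) holds with $p=2$ and $e_N=C\log^{-2}N$.

*Step 5: conclusion.* Off $\Omega_N$ we have $|\tilde g-g|\le N$, so this event contributes at most $2N^{-2}$ to the MSE. By the Borel–Cantelli lemma, with probability one $\Omega_N$ occurs for all large $N=2^i$. Together with Step 2, this settles $\alpha=0$.

Let $\alpha>0$. By (10), for every $\alpha$-measure $\mu$,

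$$\sum_{N=2^i}R_N^{-p/2}E\big[|\tilde g(x)-g(x)|^p1_{\Omega_N}\big]<\infty\quad\text{for $\mu$-almost every }x.$$

By Jensen's inequality, the Borel set on which (i) fails is null for every $\alpha$-measure. By Frostman's lemma it is $\mathcal H^\alpha$-null.

For (ii), fix a sample sequence for which $\Omega_N$ eventually occurs. The event $\Omega_N$ does not depend on $\mu$. So (10) shows that $\sum_NR_N^{-p/2}|\tilde g-g|^p$ is finite almost everywhere for every $\alpha$-measure. Frostman's lemma applies again. **QED.**

**Remark 1.** To compare with (2), let $d=1$ and $r>1/2$. With $M=N^{1/(2r+2)}$, Theorem 1 gives

$$Bias(\tilde f_N(x))=o(M^{-r-1/2}),\qquad Var(\tilde f_N(x))=o(M/N)$$

for almost every $x$. For $\alpha<1$ and $M=(N/\log N)^{1/(2r+\alpha+1)}$, the bias is $o(M^{-r-\alpha/2})$ and the variance is $o(M\log N/N)$, outside an $\mathcal H^\alpha$-null set. When $r=1$, for example, the exponent of the MSE rises from $2/3$ to $5/7$ outside a set of dimension at most $1/2$, and to $3/4$ almost everywhere.

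## 4. Sharpness of the rates.

We first check that the gain in Theorem 1 cannot be had from a better analysis of $\hat f_h$. In this section, $\epsilon_N$ is an arbitrary positive sequence tending to zero, and $|\cdot|$ applied to a set is its Lebesgue measure.

**Theorem 2** *Let $d=1$, $r>0$ and $h>0$. Let $M=M_N$ be a deterministic sequence with $M\to\infty$ and $M/N\to0$. There is $f\in\mathcal W_r$ such that, for almost every $x$, $MSE(\hat f_h(x))$ is not $O(\epsilon_NN^{-2r/(2r+1)})$.*

**Proof.** Let $F(x)=\sin^2(\pi x)/(\pi x)^2$. Then $f_0(x)=\frac12\{F(x)+F(x-\frac12)\}$ is a strictly positive density whose characteristic function vanishes for $|s|\geq1$.

Put $s_k=\lceil M_{N_k}\rceil+1$ and $b_k=\epsilon_{N_k}^{1/4}s_k^{-r}$. Choose $N_k$ increasing so fast that

$$\sum_k\epsilon_{N_k}^{1/4}\le\tfrac12,\qquad \sum_{i>k}b_i=o(b_k),\qquad s_k+1\le \frac{hM_{N_{k+1}}}{h+1}.$$

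Then $f(x)=f_0(x)\{1+\sum_kb_k\cos2\pi s_kx\}$ is a strictly positive density in $\mathcal W_r$. For $k\ge2$, the bias at $N=N_k$ is exactly $-f_0(x)\sum_{i\ge k}b_i\cos2\pi s_ix$.

For any set $E$ of finite measure, $\int_E\cos^2(2\pi s_kx)dx\to|E|/2$. Hence $\cos2\pi s_kx\not\to0$ for almost every $x$. At such a point the variance formula in (2) gives, for infinitely many $N$,

$$MSE(\hat f_h(x))\ge c(x)\big(\epsilon_N^{1/2}M^{-2r}+M/N\big)\ge c(x)\epsilon_N^{1/2}N^{-2r/(2r+1)},$$

with $c(x)>0$. **QED.**

For general estimators we need an elementary form of the mass transference principle of Beresnevich and Velani (2006). Let $\eta_k<\delta_k$ be negative powers of two, and let $U_k$ be open sets. At stage $k$, a *cell* is a dyadic cube of side $\delta_k$, and a *site* is a dyadic cube of side $\eta_k$. A cell is *good* if it contains a site $D'$ with $|U_k\cap D'|\ge|D'|/4$.

**Lemma 4** *Let $0\le\alpha<d$, $\delta_k\to0$ and $\delta_k^d/\eta_k^\alpha\to0$. Suppose that the total volume of the cells in $[0,1]^d$ that are not good tends to zero. Then $\mathcal H^\alpha(\limsup_kU_k)>0$.*

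**Proof.** We construct measures $\mu_i$ with nested compact supports, starting from Lebesgue measure $\mu_0$ on $[0,1]^d$. Each has a density that is constant on the dyadic cubes of some generation. Each gives mass at most $t^\alpha$ to every dyadic cube of side $t$.

Suppose $\mu_i$ has density at most $H$. Take $k$ larger than the indices used so far, and so large that three conditions hold: the density is constant on cells, the cells that are not good have mass at most $2^{-i-2}$, and $5H\delta_k^d\le\eta_k^\alpha$. Discard the cells that are not good. In each good cell, spread the mass uniformly over a finite union of closed dyadic cubes contained in $U_k\cap D'$, of volume at least $|D'|/5$. This defines $\mu_{i+1}$.

Dyadic cubes of side $t\ge\delta_k$ gain no mass. One of side $t<\delta_k$ has mass at most

$$H\delta_k^d\min\{1,5(t/\eta_k)^d\}\le5H\delta_k^d(t/\eta_k)^\alpha\le t^\alpha.$$

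A weak limit point of the $\mu_i$ has mass at least $1/2$ and is supported in $\limsup U_k$. It gives mass at most $Ct^\alpha$ to balls of radius $t$. This implies the claim. **QED.**

**Theorem 3** *Let $r>0$, $0\le\alpha\le d$ and $\gamma=\gamma(\alpha)$. Let $f_N^*$ be any sequence of estimators that are continuous functions of $x$.*

*(a) There is $f\in\mathcal W_r$ for which $MSE(f_N^*(x))=O(\epsilon_NN^{-\gamma})$ fails on a set of positive $\mathcal H^\alpha$ measure.*

*(b) If $\alpha<d$, there is $f\in\mathcal W_r$ for which, with probability one, $|f_N^*(x)-f(x)|^2=O(\epsilon_N(\log N/N)^\gamma)$ fails on a set of positive $\mathcal H^\alpha$ measure.*

*(c) Let $\alpha<d$. Suppose that, for some $\zeta>0$ and every $f\in\mathcal W_r$, $MSE(f_N^*(x))=O(N^{-\gamma-\zeta})$ Lebesgue almost everywhere. Then (a) holds with $(\log N/N)^\gamma$ in place of $N^{-\gamma}$.*

**Proof.** *Step 1: a random perturbation.* We distinguish case I, in which $\alpha\ge d-2r$ and we put $\kappa=2r+\alpha+d$, from case II, in which $\alpha<d-2r$ and we put $\kappa=2r+d-\alpha$. Take $L=1$ for (a), and $L=\log N$ for (b) and (c). Put

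$$\tau=\max\{\epsilon_N^{1/4},1/\log N\},\qquad M=(N/L)^{1/\kappa},\qquad b=\tau(L/N)^{\gamma/2}.$$

Thus $b=\tau M^{-r-\alpha/2}$ in case I and $b=\tau M^{-r}$ in case II. Also

$$b^2/\{\epsilon_N(L/N)^\gamma\}\to\infty. \tag{13}$$

Choose the side of a site to be $\eta\asymp1/M$. If $\alpha<d$, choose the side $\delta$ of a cell so that $\delta^{-d}\asymp M^\alpha/\tau$. If $\alpha=d$, take $\delta=2\eta$. A cell contains $K=(\delta/\eta)^d$ sites. For $\alpha<d$ we have $\delta\to0$, $\delta^d/\eta^\alpha\to0$, and $K\ge N^c$ for large $N$.

Fix $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ and $\int\psi=0$, such that $|\psi|=1$ on a set of measure at least $3/4$. The image of this set in a site is called the *core* of the site. Fix also $\omega\in C_c^\infty((-1,2)^d)$ with $0\le\omega\le1$ and $\omega=1$ on $[0,1]^d$.

In each cell $D$, with lower corner $y_D$, choose a site with lower corner $x_D$ and a sign $\varepsilon_D$. In case I all these choices are independent and uniform. In case II all signs are $+1$, and a single uniformly chosen relative position is used in every cell. Set

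$$\xi(x)=b\sum_D\varepsilon_D\,\omega(y_D)\,\psi((x-x_D)/\eta).$$

Writing $\mathcal F$ now for the Fourier transform on $R^d$, we claim that

$$E\int(1+|s|)^r|\mathcal F\xi(s)|ds\le C\tau^{1/2}. \tag{14}$$

In case I, the independent signs give $E|\mathcal F\xi(s)|\le Cb\eta^d\delta^{-d/2}|\mathcal F\psi(\eta s)|$. So the left side of (14) is at most $Cb\eta^{-r}\delta^{-d/2}\le C\tau^{1/2}$.

In case II, Poisson summation gives

$$|\mathcal F\xi(s)|=b\eta^d|\mathcal F\psi(\eta s)|\cdot\Big|\delta^{-d}\sum_{j\in Z^d}\mathcal F\omega(s+j/\delta)\Big|.$$

The integral of the last factor over a cube of side $1/\eta$ is at most $K\delta^{-d}\|\mathcal F\omega\|_1=C\eta^{-d}$. Summing over such cubes, and using the rapid decay of $\mathcal F\psi$, bounds the left side of (14) by $Cb\eta^{-r}\le C\tau$.

*Step 2: the prior.* Let $f_0$ be a smooth, compactly supported density with $f_0\ge c_0>0$ on $[-1,3]^d$. Choose large sample sizes $N_k\ge2^k$ such that $\sum\tau_k^{1/2}<\infty$ and $\sum b_k\le c_0/2$; the subscript $k$ refers to $N=N_k$. With independent $\xi_k$, let

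$$f=f_0+\sum_k\xi_k.$$

This is a continuous density, and by (14) it belongs to $\mathcal W_r$ almost surely.

Suppose $f$ and $f'$ differ only in the site chosen at stage $k$ in one cell (case I), or in the common position at stage $k$ (case II). Then $\int(f-f')^2/f'$ is at most $Cb_k^2\eta_k^d$ in case I, and at most $Cb_k^2\eta_k^d\delta_k^{-d}$ in case II. In both cases it is at most $C\tau_kL_k/N_k$. The likelihood ratio for $N_k$ observations therefore has second moment at most $\Gamma_k=\exp(C\tau_kL_k)$. By the Cauchy–Schwarz inequality,

$$P_f(E)\le\{\Gamma_kP_{f'}(E)\}^{1/2} \tag{15}$$

for every event $E$ determined by these observations. Here $\Gamma_k\to1$ in (a), and $\Gamma_k=N_k^{o(1)}$ in (b) and (c).

*Step 3: proof of (b).* Let $U_k=\{x:|f_{N_k}^*(x)-f(x)|>b_k/3\}$. Fix a cell $D\subset[0,1]^d$ of stage $k$, and condition on all choices except the position in $D$. This leaves $K$ equally likely densities $f_1,\ldots,f_K$.

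Let $E_i$ be the set of samples for which $D$ is not good when $f=f_i$. These sets are disjoint. Indeed, $|f_i-f_j|=b_k$ on the core of site $i$ if $j\ne i$. On $E_i\cap E_j$, both densities are within $b_k/3$ of $f_{N_k}^*$ on more than half of that site, which is impossible. By (15), for large $k$,

$$P(D\text{ is not good})\le\frac1K\sum_i\{\Gamma_kP_{f_1}(E_i)\}^{1/2}\le(\Gamma_k/K)^{1/2}\le N_k^{-c}.$$

The right side is summable. So the volume of the cells that are not good tends to zero almost surely, under the joint law of $f$ and the sample sequence. By Fubini's theorem, this holds $P_f$-almost surely for some $f\in\mathcal W_r$. Lemma 4 and (13) prove (b).

*Step 4: proof of (a) and (c).* We use a constrained risk argument in the manner of Brown and Low (1996). Let $Q_k(f,x)$ be the MSE of $f_{N_k}^*(x)$ under $f$.

In (a) we may assume that, for every $f\in\mathcal W_r$, the bound $O(\epsilon_NN^{-\gamma})$ holds Lebesgue almost everywhere, since otherwise the conclusion already holds. In both (a) and (c), then, for every $f'\in\mathcal W_r$ and almost every $x$,

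$$Q_k(f',x)\le b_k^2/(16\Gamma_k) \tag{16}$$

for all large $k$. Let $U_k(f)=\{x:Q_k(f,x)>b_k^2/9\}$. This set is open, by Fatou's lemma.

Draw $f'$ from the prior, and independently draw $x$ uniformly from $[0,1]^d$. By dominated convergence, (16) holds with probability tending to one. Form $f$ from $f'$ by changing the stage $k$ choice, in the cell containing $x$, to the site containing $x$. In case II, change the common position accordingly. Then $f$ has the prior law, and given $f$, the point $x$ is uniform on the union of the chosen sites in $[0,1]^d$.

The chosen site is unchanged with probability $1/K$. Suppose that it has changed, that $x$ lies in the core, and that (16) holds. Then $|f(x)-f'(x)|=b_k$. By Chebyshev's inequality, the event $|f_{N_k}^*(x)-f'(x)|\ge b_k/2$ has $P_{f'}$-probability at most $1/(4\Gamma_k)$. By (15), its $P_f$-probability is at most $1/2$. Hence $Q_k(f,x)\ge b_k^2/8$. We conclude that

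$$P\big(x\text{ lies in the core},\ x\notin U_k(f)\big)\le1/K+o(1). \tag{17}$$

Suppose $\alpha<d$, so that $K\to\infty$. If a cell is not good, more than half of its chosen site lies in the core and outside $U_k(f)$. So by (17) the expected volume of such cells tends to zero. Along a subsequence, this volume tends to zero for almost every $f$. Lemma 4 and (13) complete the proof in this case.

Suppose $\alpha=d$, so that $K=2^d$. Then (17) gives $P(x\in U_k(f))\ge1/4-o(1)$. Hence

$$E|U_k(f)\cap[0,1]^d|\ge2^{-d}(1/4-o(1)).$$

By the reverse Fatou lemma, $|\limsup U_k(f)|>0$ with positive prior probability. Now (13) gives (a). **QED.**

**Remark 2.** Let $d=1$, $r>1/2$ and $r\le\beta\le r+\frac12$. Consider the set of $x$ at which the MSE is not $O(N^{-2\beta/(2\beta+1)})$. By Theorems 1 and 3(a), the supremum over $f\in\mathcal W_r$ of its Hausdorff dimension, minimized over continuous estimators, is exactly $2(\beta-r)$. The estimator $\tilde f_N$ attains this value for all such $r$ and $\beta$ at once.

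**Remark 3.** At its worst points, $\tilde f_N$ loses a logarithmic factor relative to $\hat f_h$ with a bandwidth tuned to $f$. Theorem 3(c) with $\alpha=0$ shows that this loss is unavoidable for a continuous estimator with a polynomial gain almost everywhere. Since $\gamma(d)>\gamma(\alpha)$, the estimator $\tilde f_N$ satisfies the hypothesis of (c) for every $\alpha<d$.

## 5. Concluding remarks.

The two forms of $\gamma$ correspond to the two perturbations in the proof of Theorem 3. When $\alpha>d-2r$, the hardest densities have many bumps with independent signs, and each bump must be detected separately. When $\alpha<d-2r$, they contain a lattice of equal bumps, which has a smaller norm in (1) but can be detected as a whole. The transition occurs at mean squared error $N^{-1/2}$.

Two matters are left open. In the range $0<\alpha\le d-2r$ we have found the exponent but not the power of the logarithm, which lies between $\gamma(\alpha)$ and 5 for almost sure convergence. Also, the convex program (6) has exponentially many constraints. We do not know whether the rates for $0<\alpha<d$ can be attained in polynomial time.
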